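# The Cost of Approximate Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that some rule learns a class of $[0,1]$-valued functions to accuracy $\gamma/2$, with error probability $d/\ell$, from $\ell$ examples whose labels are correct to within $\rho$. We ask how many examples are needed before every function in the class that fits the sample to within $\eta$ is within $\eta+\gamma$ of the target outside a set of probability $\epsilon$. For small parameters with $\rho\le\min(\epsilon,\eta^2,\gamma^2)$, and at constant confidence, the worst case has order
$$\frac d\epsilon\,\log\frac1\rho\,\log\frac1\epsilon .$$
If the tolerance $\eta$ is lowered to $\rho$, the product of the logarithms becomes their sum. The same construction shows that a sample bound in terms of Anthony and Bartlett's gapped Natarajan dimension must contain a squared logarithm when the gap is large.

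## 1. Introduction

A simple way to learn a real-valued function is to return any member of a class $\mathscr H$ that nearly fits the data. Anthony and Bartlett [5] studied the number of examples that makes every such choice safe.

**Definition.** Let $\mathscr H$ be a class of functions from $X$ to $[0,1]$, let $t:X\to\mathbb R$, and let $P$ be a distribution on $X$. A sample $\mathbf x\in X^m$ is *misleading* if some $h\in\mathscr H$ satisfies
$$|h(x_i)-t(x_i)|<\eta\quad(1\le i\le m),\qquad P\{|h-t|\ge\eta+\gamma\}\ge\epsilon .$$
Let $m_{\mathscr H}(\eta,\gamma,\epsilon,\delta)$ be the least $m$ such that, for all $t\in\mathscr H$ and all $P$, the misleading samples have $P^m$-probability at most $\delta$. Define $m^*_{\mathscr H}$ in the same way, allowing all real-valued targets $t$.

The probability of a misleading sample does not increase with $m$, and $m_{\mathscr H}\le m^*_{\mathscr H}$. It is shown in [5] that
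$$m^*_{\mathscr H}=O\left(\frac1\epsilon\left(D\log^2\frac{D}{\gamma\epsilon}+\log\frac1\delta\right)\right),\tag{1.1}$$
where $D$ is the fat-shattering function of $\mathscr H$ at scale $\gamma/8$. The lower bounds in [5] come from a second quantity, the gapped Natarajan dimension, and are linear in $1/\epsilon$.

One motive given in [5] for considering all interpolants is to exclude a 'conspiracy' between the class and the learner, in which the low-order digits of a label carry information about the target (see also [7]). With unlimited precision, one label can identify the target. We ask how much a conspiracy can gain when precision is limited. We also ask whether the squared logarithm in (1.1) reflects a real feature of the problem. One construction addresses both questions.

The closest earlier results concern exact interpolation. Daniely, Sabato, Ben-David and Shalev-Shwartz [9] showed that, with $n$ labels, a consistent learner can need a factor of order $\log n$ more examples than the best learner. A separate loss of $\log(1/\epsilon)$ occurs already for binary classes [10]. In that setting the two losses add: for Natarajan dimension $d$, every consistent learner succeeds with $O((d/\epsilon)\log(dn/\epsilon))$ examples [9]. Exact interpolation and optimal learning of real-valued classes are studied in [6, 11], and gapped dimensions in [12]. We know of no earlier lower bound for our problem that exceeds the sum of the two logarithms. We show that for approximate interpolation they can multiply.

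Squared logarithms are known to be necessary in several bounds on covering numbers [1, 3, 4]. These results do not imply that they are necessary in sample size. Indeed, the net theorem of Bourneuf, Charbit and Thomassé [8] for partial concept classes has a single logarithm, and the square can be removed from (1.1) (see Corollary 3.2). Our construction adapts a hashing device of Pabbaraju [13], as explained in Section 4.

Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 compares them.

## 2. Definitions and the main results

Throughout, $\rho,\eta,\gamma,\epsilon,\delta\in(0,1/2]$, $d$ is a positive integer, and logarithms have base 2. The letter $C$ denotes an absolute constant that may change between occurrences, and $\asymp$ denotes equality up to absolute constant factors. As in [5], the events considered are assumed measurable. Our examples are finite.

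A *rule* $A$ maps labelled samples to real-valued functions on $X$. Its output need not belong to $\mathscr H$.

**Definition.** The class $\mathscr H$ is *$(\rho,\beta)$-predictable at rate $d$* if there is a rule $A$ with the following property. For every $\ell\ge1$, every $t\in\mathscr H$, every $P$, and every choice of labels $\mathbf y=\mathbf y(\mathbf x)$ with $|y_i-t(x_i)|<\rho$,
$$\mathbb E_{\mathbf x\sim P^\ell}\,P\{|A(\mathbf x,\mathbf y)-t|\ge\beta\}\le d/\ell .$$

The noise here is the malicious noise of [5]. It leaves about $\log(1/\rho)$ usable bits in each label. By Markov's inequality, $\lceil2d/\epsilon\rceil$ examples bring the error probability of $A$ below $\epsilon$ with confidence $1/2$.

Let $M$ be the supremum of $m_{\mathscr H}(\eta,\gamma,\epsilon,\delta)$ over all classes that are $(\rho,\gamma/2)$-predictable at rate $d$.

**Theorem 2.1.** *There is an absolute constant $\rho_0>0$ such that the following holds whenever $\gamma\le1/4$, $\epsilon\le1/64$ and $\rho\le\min(\epsilon,\gamma^2,\rho_0)$.*

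1. *If $\sqrt\rho\le\eta\le1/4$, then*
$$M\asymp\frac1\epsilon\left(d\log\frac1\rho\,\log\frac1\epsilon+\log\frac1\delta\right).$$
2. *If $\eta=\rho$, then*
$$M\asymp\frac1\epsilon\left(d\log\frac1\rho+d\log\frac1\epsilon+\log\frac1\delta\right).$$

*One finite class gives both lower bounds. Both statements remain true with $m^*_{\mathscr H}$ in place of $m_{\mathscr H}$.*

We next recall two dimensions. Points $x_1,\dots,x_D$ are *$\beta$-shattered* if there are thresholds $a_i$ such that, for each $\mathbf b\in\{0,1\}^D$, some $h_{\mathbf b}\in\mathscr H$ has $h_{\mathbf b}(x_i)\ge a_i+\beta$ when $b_i=1$ and $h_{\mathbf b}(x_i)\le a_i-\beta$ when $b_i=0$. The supremum of such $D$ is $\mathrm{fat}_{\mathscr H}(\beta)$.

For integers $n,k\ge2$, let $\mathrm{gnat}_{\mathscr H}(n,k)$ be the supremum of those $D$ for which there are points $x_1,\dots,x_D$ and integers $a_i^0,a_i^1$, with $|a_i^0-a_i^1|\ge k$, such that
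$$\prod_{i=1}^D\{a_i^0,a_i^1\}\subseteq\big\{(\lceil nh(x_1)\rceil,\dots,\lceil nh(x_D)\rceil):h\in\mathscr H\big\}.$$
This is the gapped Natarajan dimension of [5], with gap $k$, for the class discretized in steps of $1/n$.

**Theorem 2.2.** *If $2\le k\le\gamma n$ and $\mathrm{gnat}_{\mathscr H}(n,k)\le d$, then*
$$m^*_{\mathscr H}(\eta,\gamma,\epsilon,\delta)\le\frac C\epsilon\left(d\log^2\frac n\epsilon+\log\frac1\delta\right).$$
*Suppose also that $n$ exceeds an absolute constant, and that*
$$k\ge\sqrt n,\qquad\gamma\le1/4,\qquad n^{-1/2}\le\eta\le1/4,\qquad n^{-2}\le\epsilon\le n^{-1/2}.$$
*Then for every $d$ there is such a class for which $m_{\mathscr H}$ attains this bound up to an absolute constant factor.*

## 3. The upper bounds

Fix a target $t$. Say that $h$ is *close* at $x$ if $|h(x)-t(x)|<\eta$, *high* if $h(x)\ge t(x)+\eta+\gamma$, and *low* if $h(x)\le t(x)-\eta-\gamma$.

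A set $T\subseteq\{1,\dots,N\}$ is a *high pattern* on $\mathbf z\in X^N$ if some $h\in\mathscr H$ is high at $z_i$ for all $i\in T$ and close at $z_i$ for all $i\notin T$. Low patterns are defined similarly. Let $\Pi(N)$ be the largest number of patterns of one kind, over all $t$ and $\mathbf z$.

We begin with a variant of the ghost-sample argument of [15].

**Lemma 3.1.** *Let $s\ge\log(2/\delta)$ be an integer and let $m=\lceil8s/\epsilon\rceil$. If $\Pi(m+s)\le2^s$, then $m^*_{\mathscr H}\le m$.*

**Proof.** Let $p$ be the probability that some $h$ is close throughout a sample of length $m$ and high on a set of probability at least $\epsilon/2$. Draw $\mathbf z\sim P^{m+s}$ and fix a set $T$ of $s$ indices. By conditioning on the coordinates outside $T$, we see that $T$ is a high pattern with probability at least $p(\epsilon/2)^s$. Summing over $T$ gives
$$2^s\ge\binom{m+s}{s}p\left(\frac\epsilon2\right)^s\ge p\left(\frac{\epsilon m}{2s}\right)^s\ge4^sp .$$
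The same argument applies to low patterns. A sample is therefore misleading with probability at most $2^{1-s}\le\delta$. □

Note that $m+s\le10s/\epsilon$. The next statement is essentially the net theorem of [8], in the form that we need.

**Corollary 3.2.** *If $D$ is a positive integer with $\mathrm{fat}_{\mathscr H}(\gamma/2)\le D$, then*
$$m^*_{\mathscr H}\le\frac C\epsilon\left(D\log\frac1\epsilon+\log\frac1\delta\right).$$

**Proof.** If the high patterns shatter a set of indices, then the corresponding points are $\gamma/2$-shattered, with thresholds $t(z_i)+\eta+\gamma/2$. The low patterns are treated symmetrically. Sauer's lemma [14] gives $\Pi(N)\le(eN/D)^D$ for $N\ge D$. Finally, $D\log(10es/(\epsilon D))\le s$ whenever $s\ge CD\log(1/\epsilon)$, so Lemma 3.1 applies. □

The idea of bounding fat-shattering by rounding the labels comes from [7].

**Lemma 3.3.** *If $\mathscr H$ is $(\rho,\beta)$-predictable at rate $d$, then $\mathrm{fat}_{\mathscr H}(\beta)\le Cd\log(1/\rho)$.*

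**Proof.** Let $P$ be uniform on a $\beta$-shattered set of size $D$, and choose the target $h_{\mathbf b}$ uniformly. Give the rule $8d$ examples, with labels rounded down to multiples of $\rho$. There is a fixed sequence of sample points for which the error probability, averaged over $\mathbf b$, is at most $1/8$. For at least half of the vectors $\mathbf b$ it is then at most $1/4$.

For each such $\mathbf b$, comparing the output with the thresholds recovers $\mathbf b$ to within Hamming distance $D/4$. There are at most $(2/\rho)^{8d}$ label sequences, and a Hamming ball of radius $D/4$ has at most $2^{0.82D}$ elements. Hence $2^{D-1}\le(2/\rho)^{8d}2^{0.82D}$. □

Corollary 3.2 and Lemma 3.3 prove the upper bound in Theorem 2.1(1), with no restriction relating the parameters.

For Theorem 2.2 we count patterns by the splitting method of [2], which also underlies [5, Lemma 4.1]. Choosing the splitting coordinate by entropy avoids a factor of $\log d$.

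**Lemma 3.4.** *If $2\le k\le\gamma n$ and $\mathrm{gnat}_{\mathscr H}(n,k)\le d\le N$, then $\log\Pi(N)\le Cd\log^2(nN/d)$.*

**Proof.** Fix $t$, $\mathbf z$ and one kind of pattern. For each pattern $T$, choose a function $h_T$ that realizes it, and put $v_T(i)=\lceil nh_T(z_i)\rceil$. If $i\in T\setminus T'$, then $|v_T(i)-v_{T'}(i)|\ge k$.

A *cube* consists of a set $I$ of indices and, for each $i\in I$, a pair of values in $\{0,\dots,n\}$ at distance at least $k$. A family $\mathcal T$ of patterns *contains* the cube if each of the $2^{|I|}$ selections from these pairs is the restriction of some $v_T$ with $T\in\mathcal T$. Let $\kappa(\mathcal T)$ count the cubes that $\mathcal T$ contains, including the empty one. Each has $|I|\le d$, so
$$\kappa(\mathcal T)\le(eNn^2/d)^d.\tag{3.1}$$

Put $\theta=(d/2N)^2$ and $R=(n+1)/\theta$, and suppose that $|\mathcal T|>2^d$. Let $p_i$ be the proportion of members of $\mathcal T$ that contain $i$. Writing $H$ for binary entropy, subadditivity gives
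$$d<\log|\mathcal T|\le\sum_iH(p_i)\le\sum_i2\sqrt{p_i(1-p_i)}.$$
Thus $\theta\le p_i\le1-\theta$ for some $i$. By the pigeonhole principle, there are subfamilies $\mathcal T_0,\mathcal T_1$, each of size at least $|\mathcal T|/R$, on which $v_T(i)$ takes constant values at distance at least $k$.

No cube contained in either subfamily uses $i$. Each cube contained in both extends, by this pair of values, to a further cube contained in $\mathcal T$. Therefore $\kappa(\mathcal T)\ge\kappa(\mathcal T_0)+\kappa(\mathcal T_1)$. By induction on $j\ge0$, if $|\mathcal T|>2^dR^j$ then $\kappa(\mathcal T)\ge2^j$. With (3.1), this yields
$$\log|\mathcal T|\le d+\big(1+d\log(eNn^2/d)\big)\log R\le Cd\log^2(nN/d).\qquad\square$$

The condition $\Pi(m+s)\le2^s$ of Lemma 3.1 now holds whenever $s\ge Cd\log^2(n/\epsilon)$. This proves the upper bound in Theorem 2.2.

It remains to treat the case in which the rule tolerates noise as large as $\eta$.

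**Theorem 3.5.** *If $\mathscr H$ is $(\eta,\gamma/2)$-predictable at rate $d$, then*
$$m^*_{\mathscr H}\le\frac C\epsilon\left(d\log\frac1{\eta\epsilon}+\log\frac1\delta\right).$$

**Proof.** Fix $t$ and $P$. Put $\ell=\lceil64d/\epsilon\rceil$ and $s=260d$, and let $m\ge2\ell$. Draw the following independently:

- sequences $\mathbf x\sim P^m$ and $\mathbf z\sim P^\ell$;
- indices $i_1,\dots,i_\ell$, uniform on $\{1,\dots,m\}$;
- a set $J\subseteq\{1,\dots,\ell\}$ that includes each element independently with probability $\epsilon$.

Set $u_j=z_j$ for $j\in J$, and $u_j=x_{i_j}$ otherwise. A *candidate* is an output of the rule on $\mathbf u$, where $u_j$ has label $t(u_j)$ for $j\notin J$, and the other labels are arbitrary multiples of $\eta$ in $[0,1]$. For a function $g$, let $G(g)=\{|g-t|\ge\eta+\gamma/2\}$.

Let $E$ be the event that $|J|\le s$ and that some candidate $g$ satisfies
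$$P(G(g))\ge\epsilon/2,\qquad|\{i:x_i\in G(g)\}|\le\epsilon m/8 .$$

To bound $\Pr(E)$ from above, condition on everything except those $x_i$ whose indices were not drawn. There are at least $m/2$ of these. When $|J|\le s$, the conditioning fixes a list of at most $(2/\eta)^s$ candidates. Chernoff's bound gives
$$\Pr(E)\le(2/\eta)^se^{-\epsilon m/32}.\tag{3.2}$$

To bound it from below, fix a misleading $\mathbf x$ and a function $h$ that witnesses this. Let $F=\{|h-t|\ge\eta+\gamma\}$. Suppose for the moment that the $z_j$ are drawn from $P(\cdot\mid F)$. The $u_j$ are then independent with distribution
$$Q=(1-\epsilon)\hat P+\epsilon P(\cdot\mid F),$$
where $\hat P$ is the empirical distribution of $\mathbf x$. No $x_i$ lies in $F$. Label each $x_i$ by $t(x_i)$, and label every other point by the value of $h$ rounded down to a multiple of $\eta$. These labels differ from $h$ by less than $\eta$, and the resulting output $g$ is a candidate.

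Put $W=\{|g-h|\ge\gamma/2\}$. Predictability gives $\mathbb E\,Q(W)\le\epsilon/64$, and $\mathbb E|J|\le65d$. So with probability at least $1/2$ we have both $Q(W)\le\epsilon/16$ and $|J|\le s$. In that case $\hat P(W)\le\epsilon/8$ and $P(W\mid F)\le1/16$. The set $G(g)$ contains $F\setminus W$ and contains no $x_i$ outside $W$, so $E$ occurs.

For fixed $J$, the event $E$ involves only those $z_j$ with $j\in J$. If $|J|\le s$, then in the original experiment these all fall in $F$ with probability at least $\epsilon^s$. Hence $\Pr(E\mid\mathbf x)\ge\epsilon^s/2$ for every misleading $\mathbf x$. By (3.2), the probability of a misleading sample is at most
$$2\left(\frac2{\eta\epsilon}\right)^se^{-\epsilon m/32},$$
and the result follows. □

## 4. The lower bounds

We start from an array with $r$ rows and $q$ columns, in which a function has one peak in each row. Locating the peaks takes $r\log q$ bits, which may be as many as $r^2$. At every other point we shall place a tag of only $O(r)$ bits. The tags are arranged so that, of any two tagged points, one certifies that the other is not a peak.

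The idea behind the tags comes from Pabbaraju's unambiguous DNFs [13]. There, random hashing for each pair of blocks decides which of two terms excludes the other, at constant average cost per block. Here a point uses its own disagreement with the peak in its row to decide how much to reveal about each other row.

**Lemma 4.1.** *Let $2\le q\le2^r$. There are infinite binary strings $w_b(i)$, for $1\le b\le r$ and $1\le i\le q$, with the following property. If $\lambda_b(i,j)\ge1$ denotes the first position at which $w_b(i)$ and $w_b(j)$ differ, then*
$$\sum_{b=1}^r\lambda_b(i,j)\le6r\qquad\text{for all }i\ne j .$$

**Proof.** Choose all bits independently and uniformly. For fixed $i\ne j$, the variables $\lambda_b(i,j)$ are independent, and
$$\mathbb E\,(5/3)^{\lambda_b(i,j)}=\sum_{l\ge1}(5/6)^l=5 .$$
By Markov's inequality, their sum exceeds $6r$ with probability at most $(5(3/5)^6)^r<4^{-r}$. There are fewer than $4^r$ pairs. □

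Fix such strings, and let $Y=\{1,\dots,r\}\times\{1,\dots,q\}$. A *configuration* is a vector $\mathbf u\in\{1,\dots,q\}^r$. Its *peaks* are the points $(a,u_a)$, and all other points are *flat*. The *tag* at a flat point $(a,i)$ is $(\sigma_1,\dots,\sigma_r)$, where
$$\sigma_b=\text{the first }\lambda_b(i,u_a)\text{ bits of }w_a(u_b).\tag{4.1}$$

By Lemma 4.1, a tag consists of $r$ nonempty strings of total length at most $6r$. The number of such tuples is at most $\binom{6r}{r}2^{6r}\le2^{12r}$. Number them with distinct integers from $\{0,\dots,2^{12r}-1\}$.

A tag $(\sigma_1,\dots,\sigma_r)$ seen in row $a$ *rules out* the point $(b,j)$ if $\sigma_b$ is not a prefix of $w_a(j)$. This can be checked without knowing the configuration.

**Lemma 4.2.** *In every configuration:*

1. *no tag rules out a peak;*
2. *of any two flat points, possibly equal, at least one has a tag that rules out the other.*

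**Proof.** The first statement holds because $\sigma_b$ is a prefix of $w_a(u_b)$.

For the second, let $(a,i)$ and $(b,j)$ be flat. By (4.1), the tag at $(a,i)$ rules out $(b,j)$ exactly when $w_a(j)$ and $w_a(u_b)$ differ within their first $\lambda_b(i,u_a)$ positions. That is, it does so exactly when
$$\lambda_a(j,u_b)\le\lambda_b(i,u_a).$$
In the same way, the tag at $(b,j)$ rules out $(a,i)$ exactly when
$$\lambda_b(i,u_a)\le\lambda_a(j,u_b).$$
At least one of these inequalities holds. □

**Theorem 4.3.** *Let $\gamma\le1/4$ and $\epsilon\le1/64$. Let $d\ge1$, $r\ge5$ and $n\ge2^{12r+1}/\gamma$ be integers. There is a finite class $\mathscr H$, with values in $\{0,1/n,\dots,1\}$, that has the following properties.*

1. *It is $(1/(2n),\gamma/2)$-predictable at rate $d$.*
2. *For every $k\ge2^{12r}$, we have $\mathrm{gnat}_{\mathscr H}(n,k)\le d$.*
3. *If $2^{12r}/n\le\eta\le1/4$, then*
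$$m_{\mathscr H}(\eta,\gamma,\epsilon,\delta)\ge\frac{dr}{16\epsilon}\min\left(r,\log\frac1\epsilon\right).$$
4. *For every $\eta\le1/4$,*
$$m_{\mathscr H}(\eta,\gamma,\epsilon,\delta)\ge\max\left(\frac{dr-1}{10\epsilon},\ \frac1{2\epsilon}\log\frac1\delta\right).$$

**Proof.** Put $q=\min(2^r,\lfloor1/(2\epsilon)\rfloor)$. Then
$$q\ge32,\qquad\log q\ge\tfrac12\min(r,\log(1/\epsilon)).\tag{4.2}$$
Let $X$ consist of $d$ disjoint copies of $Y$. A member of $\mathscr H$ is specified by an arbitrary configuration on each copy. It takes the value $1$ at each peak, and the value $j/n$ at a flat point whose tag has number $j$.

All flat values are less than $2^{12r}/n\le\gamma/2$. In particular, when $\eta\le1/4$, a flat value and a peak value differ by more than $\eta+\gamma$.

(1) The rule rounds each label to the nearest multiple of $1/n$. This removes the noise and reveals the tags at the sampled flat points. It predicts $0$ at every point ruled out by a sampled tag in the same copy, and $1$ elsewhere.

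By Lemma 4.2(1), the rule is correct at all peaks. It errs by $\gamma/2$ or more only at flat points that have not been ruled out.

We now use the leave-one-out argument of [10]. Take any $x_1,\dots,x_{\ell+1}$, and call an index $i$ *bad* if the rule, given the other $\ell$ examples, errs in this way at $x_i$. By Lemma 4.2(2), two bad indices cannot have their points in the same copy. There are therefore at most $d$ bad indices. By exchangeability, the expected error probability is at most $d/(\ell+1)$.

(2) If two values of $nh(x)$ differ by at least $2^{12r}$, then one is a tag number and the other is $n$. Among any $d+1$ points, two lie in the same copy. Suppose that these points $z,z'$ are shattered, using the tags $\tau,\tau'$ respectively.

Some function has both tags. By Lemma 4.2(2), we may assume that $\tau$, seen at $z$, rules out $z'$. By Lemma 4.2(1), no function then has the tag $\tau$ at $z$ and a peak at $z'$. This contradicts shattering.

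(3) Fix any $t\in\mathscr H$. Give each of its $dr(q-1)$ flat points the mass $p=2\epsilon/(dr)$. The total is at most $1$. Add the remaining mass to one flat point. Each of the $dr$ rows then has at least $q-2$ points of mass exactly $p$.

Let $m\le(\log q)/(4p)$. Choose $q-2$ such points in one row, and let $Z$ count those that the sample misses. Since $1-p\ge4^{-p}$,
$$\mathbb EZ=(q-2)(1-p)^m\ge\frac{q-2}{\sqrt q}\ge5 .$$
The indicators that make up $Z$ have nonpositive covariances, because $(1-2p)^m\le(1-p)^{2m}$. Thus $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality gives $\Pr(Z=0)\le1/5$. By Markov's inequality, with probability at least $3/5$, at least half of the rows contain an unsampled flat point.

In each of these rows, move the peak to such a point, and let $h\in\mathscr H$ be the resulting function. Every sample point is flat for both $h$ and $t$. Their tags may differ, but their values there differ by less than $2^{12r}/n\le\eta$. At the new peaks, $|h-t|>\eta+\gamma$, and these points have total mass at least $(dr/2)p=\epsilon$.

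The sample is therefore misleading with probability at least $3/5>\delta$. It follows that $m_{\mathscr H}>dr\log q/(8\epsilon)$, and (4.2) gives the claim.

(4) Now let $P$ be supported on the peaks of $t$. Moving unsampled peaks leaves the values on the sample unchanged.

First give one peak the mass $1-2\epsilon$, and share the mass $2\epsilon$ equally among the other $dr-1$. If $m\le(dr-1)/(10\epsilon)$, the expected number of these light peaks in the sample is at most $(dr-1)/5$. With probability at least $3/5$, at least half of them are missed. Moving the missed peaks shows that the sample is misleading.

Next give two peaks the masses $1-\epsilon$ and $\epsilon$. A sample that misses the second is misleading. This has probability $(1-\epsilon)^m\ge4^{-\epsilon m}$, which exceeds $\delta$ when $m<\log(1/\delta)/(2\epsilon)$. □

**Proof of Theorem 2.1.** The upper bounds for $m^*_{\mathscr H}$ follow from Corollary 3.2, Lemma 3.3 and Theorem 3.5. For the lower bounds, take $\rho_0=2^{-150}$ and put
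$$L=\log(1/\rho),\qquad n=\lfloor1/(2\rho)\rfloor,\qquad r=\lceil L/30\rceil .$$
Since $L\ge150$, we have $r\ge5$ and $12r\le L/2-3$. Since $n\ge1/(4\rho)$,
$$2^{12r}/n\le\sqrt\rho/2\le\gamma/2 .$$
Theorem 4.3 therefore applies, and its class is $(\rho,\gamma/2)$-predictable at rate $d$.

As $\rho\le\epsilon$, we have $r\ge L/30\ge\log(1/\epsilon)/30$. If $\eta\ge\sqrt\rho$, parts (3) and (4) of Theorem 4.3 give the first lower bound. If $\eta=\rho$, part (4) gives the second. □

**Proof of Theorem 2.2.** The upper bound was proved in Section 3. For the lower bound, let $r$ be the largest integer with $2^{12r}\le\sqrt n/2$. For large $n$, we have $r\ge5$ and $\epsilon\le1/64$. Also $\gamma\ge k/n\ge n^{-1/2}$, so parts (2), (3) and (4) of Theorem 4.3 apply. In the stated range, each of $r$, $\log(1/\epsilon)$ and $\log(n/\epsilon)$ has order $\log n$. □

## 5. Discussion

Take $\gamma=1/4$, $\delta=1/2$ and $\rho=\epsilon$, with $\epsilon$ sufficiently small. Table 1 describes the class used to prove Theorem 2.1. This class depends on $d$ and $\epsilon$, but not on $\eta$.

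| Requirement | Number of examples |
|---|---|
| The rule that reads the tags succeeds | at most $\lceil2d/\epsilon\rceil$ |
| Every interpolant with tolerance $\eta=\epsilon$ succeeds | $\asymp(d/\epsilon)\log(1/\epsilon)$ |
| Every interpolant with tolerance $\eta\in[\sqrt\epsilon,1/4]$ succeeds | $\asymp(d/\epsilon)\log^2(1/\epsilon)$ |

*Table 1. Three sample sizes for one class.*

The results also mark a limit on improvements to (1.1). Its squared logarithm can be replaced by a single one, by Corollary 3.2. Its fat-shattering function can be replaced by the gapped Natarajan dimension, by Theorem 2.2. No bound that covers all gaps can make both changes, even for dimension one and targets in $\mathscr H$.

Our lower bounds leave some ranges open. The upper bound in Theorem 2.1(1) holds for all $\epsilon$, but Lemma 4.1 requires $q\le2^r$. When $\log(1/\epsilon)$ is much larger than $\log(1/\rho)$, the construction gives only a factor of order $\log^2(1/\rho)$, and we do not know whether the full product can occur. We have also not determined the exact order for every tolerance between $\rho$ and $\sqrt\rho$. In Theorem 2.2, we make no claim of sharpness for bounded $k$.

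## References

[1] Aiyer, S., Mansour, Y., Moran, S., Shao, H. and Waknine, T. (2026) Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684.

[2] Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997) Scale-sensitive dimensions, uniform convergence, and learnability. *J. Assoc. Comput. Mach.* **44** 615–631.

[3] Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2022) A theory of PAC learnability of partial concept classes. In *Proc. 62nd IEEE Symposium on Foundations of Computer Science*, pp. 658–671.

[4] Alon, N., Hanneke, S., Moran, S. and Waknine, T. (2026) Uniform convergence at optimal rate and scale. arXiv:2610.24336.

[5] Anthony, M. and Bartlett, P. L. (2000) Function learning from interpolation. *Combin. Probab. Comput.* **9** 213–225.

[6] Attias, I., Hanneke, S., Kalavasis, A., Karbasi, A. and Velegkas, G. (2023) Optimal learners for realizable regression: PAC learning and online learning. arXiv:2307.03848.

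[7] Bartlett, P. L., Long, P. M. and Williamson, R. C. (1996) Fat-shattering and the learnability of real-valued functions. *J. Comput. System Sci.* **52** 434–452.

[8] Bourneuf, R., Charbit, P. and Thomassé, S. (2025) A dense neighborhood lemma: Applications of partial concept classes to domination and chromatic number. Preprint.

[9] Daniely, A., Sabato, S., Ben-David, S. and Shalev-Shwartz, S. (2015) Multiclass learnability and the ERM principle. *J. Mach. Learn. Res.* **16** 2377–2404.

[10] Haussler, D., Littlestone, N. and Warmuth, M. K. (1994) Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. Comput.* **115** 248–292.

[11] Høgsgaard, M. M., Larsen, K. G. and Zou, L.-Y. (2026) The interplay between interpolation and aggregation in regression: Optimal sample complexity. arXiv:2605.29819.

[12] Jia, Z., Polyanskiy, Y. and Rakhlin, A. (2025) A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. arXiv:2509.20618.

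[13] Pabbaraju, C. (2026) Optimal unambiguous DNFs and Alon–Saks–Seymour. arXiv:2608.02533.

[14] Sauer, N. (1972) On the density of families of sets. *J. Combin. Theory Ser. A* **13** 145–147.

[15] Vapnik, V. N. and Chervonenkis, A. Ya. (1971) On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.
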